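\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ecu}{E^{cu}}

\begin{document}

\title[Extremes of Smooth Observables on Lorenz Attractors]
{Spectral Measure and Limit Laws for Extremes of Smooth Observables on Lorenz Attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multivariate extremes, spectral measure, Lorenz attractor, physical observables}
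\subjclass[2020]{37A50, 37D45, 37C10, 60G70}

\begin{abstract}
We study the componentwise maxima, in continuous time and under the SRB measure, of a smooth vector-valued observable on a geometric Lorenz attractor with $C^{1+}$ stable foliation. Suppose that each separatrix at some time turns twice in a row around each wing. Then, for every $C^2$ observable and almost every linear perturbation of it, we determine the spectral measure and decide which margins have a classical limit law. Each component is maximised either on a separatrix or on the unstable manifold of a periodic orbit. In the first case it has a Weibull limit whose index is a ratio of eigenvalues at the equilibrium. In the second it has no non-degenerate limit under any affine normalization. Components maximised on the same separatrix are asymptotically completely dependent, and there is no other dependence. Without the assumption on the separatrices, we show that complete dependence occurs robustly: it survives small perturbations of the observable and, within this class of flows, of the vector field. For the classical Lorenz equations we exhibit an open set of linear observables with completely dependent maxima and Weibull index $3(\sqrt{1201}-11)/16$.
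\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The damage caused by an extreme event often comes from several quantities being exceptional within one episode. When these quantities are read along an orbit of a chaotic system, one would like to know from the dynamics whether their extremes come together or independently. The quantities of interest are ordinary smooth functions of the state, such as a velocity or an energy. The systems of interest are dissipative, and their orbits lie on a fractal attractor. The simplest model of this kind that comes from atmospheric science is the Lorenz flow.

Multivariate extreme value laws for dynamical systems were introduced by Aimino, Freitas, Freitas and Todd~\cite{AFFT}. Corveddu~\cite{Cor} then described the limiting dependence by a spectral measure, defined on whole clusters because dependent extremes need not be simultaneous. In the examples of both papers, dependence is created by an exact coincidence: the sets on which two components are maximal overlap, or one is mapped into the other. An arbitrarily small change of the observables removes such a coincidence. This raises two questions. Which spectral measures do \emph{typical} observables have? Can extremal dependence be \emph{stable} under perturbation?

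For smooth observables on a fractal attractor even the univariate problem is unsettled. Limit laws for Lorenz models have been proved for functions of the distance to a typical point~\cite{GHN,Zha}. Observables maximised on curves were treated in~\cite{CHN} for systems with an invariant density. A smooth function, however, typically takes its maximum at the edge of the attractor, and results about almost every point say nothing there. Holland, Vitolo, Rabassa, Sterk and Broer~\cite{HVRSB} began the study of these \emph{physical observables}. They analysed uniformly hyperbolic examples and discussed the Lorenz flow heuristically and numerically. The idea that the cusp of the attractor and the eigenvalues at the equilibrium should enter the tail index is theirs. Lucarini, Faranda, Wouters and Kuna~\cite{LFWK} argued that the shape parameter of a physical observable should depend only on the partial dimensions of the invariant measure.

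Our first main result answers the first question, and settles the univariate problem, for geometric Lorenz attractors in the sense of Definition~\ref{def:lorenz} whose separatrices satisfy a finite-time condition $\mathcal N$. For almost every linear perturbation of any $C^2$ observable, the components fall into three groups. Those in $B_+$ and $B_-$ are maximised on one or the other separatrix, and those in $B_0$ on unstable manifolds of periodic orbits. The stable tail dependence function is
\[
\Gamma(\tau)=\max_{i\in B_+}\tau_i+\max_{i\in B_-}\tau_i+\sum_{i\in B_0}\tau_i .
\]
The components in $B_\pm$ have Weibull limits of index $\lambda_u/|\lambda_s|$, where $\lambda_u$ and $\lambda_s$ are the unstable and weak stable eigenvalues of the equilibrium. Those in $B_0$ have no generalized extreme value limit at all. Both cases occur, so there is no shape parameter common to all typical observables.

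Our second main result answers the second question, and does not use condition $\mathcal N$. A maximum on a separatrix stays on that separatrix when the observable and the flow are perturbed, provided it is non-degenerate in the sense of Definition~\ref{def:types}. Two unrelated observables, maximised at distant points, can therefore be completely dependent in a stable way: both records are set by the orbit segment that passes closest to the equilibrium. Through Tucker's theorem~\cite{Tuc} this applies to an open set of linear observables of the classical Lorenz equations. We do not verify condition $\mathcal N$ at the classical parameters, so for those parameters the first result remains conditional on it.

The proofs read orbits backwards. The future of a maximal point is unknown, but its past is very constrained. We show that under condition $\mathcal N$ the past typically converges to the equilibrium or to a periodic orbit; the second case is analogous to the boundary periodic points of hyperbolic sets on surfaces~\cite{NP}. Short returns can then be estimated on stable fibres, with no recurrence assumption on the maximal point.

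Section~\ref{sec:law} fixes the setting and states the theorems. Section~\ref{sec:geometry} locates the maximal points. Section~\ref{sec:convergence} proves the multivariate limit law, and Section~\ref{sec:margins} treats its margins. Section~\ref{sec:observables} shows that the hypotheses are typical and that dependence is robust, and ends with the classical equations.

\section{Multivariate extreme value law for Lorenz flows}\label{sec:law}

Throughout, $c,C>0$ and $\varrho\in(0,1)$ are constants that may change from line to line, and $C^{1+}$ means $C^1$ with H\"older derivative.

\subsection{The attractor}
Let $X$ be a $C^\infty$ vector field on $\R^3$ with negative divergence, with flow $\phi_t$ and a compact attractor $\Lambda$. We use the standard geometric model~\cite{GW,AP} with a $C^{1+}$ stable foliation.

\begin{definition}\label{def:lorenz}
We call $\Lambda$ a \emph{geometric Lorenz attractor} if the following hold.
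\begin{enumerate}[(L1)]
\item It contains an equilibrium $0$ with eigenvalues $\lambda_{ss}<\lambda_s<0<-\lambda_s<\lambda_u$. In $C^{1+}$ coordinates $\xi$ on a neighbourhood of the cube $[-1,1]^3$, the flow is $(e^{\lambda_ut}\xi_1,e^{\lambda_{ss}t}\xi_2,e^{\lambda_st}\xi_3)$. We put
\[
\alpha=-\lambda_s/\lambda_u\in(0,1),\qquad \beta=-\lambda_{ss}/\lambda_u>\alpha .
\]
The two branches $W_\pm$ of the unstable manifold of $0$ are the \emph{separatrices}.
\item Inside the face $\{\xi_3=1\}$ there is a rectangle $\Sigma$, with $C^{1+}$ coordinates $(x,y)\in[-1,1]^2$ in which $x$ has the sign of $\xi_1$. Orbits from $\Sigma\setminus\{x=0\}$ leave the cube through $\{\xi_1=\pm1\}$ and re-enter it through $\Sigma$ after a bounded time. So do $W_\pm$, at points $c_\pm$. The set $\Lambda$ is the closure of the union of the orbits that cross $\Sigma$ infinitely often in the past. The return map is $F(x,y)=(Tx,g(x,y))$ with $\partial_yg>0$, and $F^k$ contracts vertical segments by a factor $C\varrho^k$.
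\item We have $T(0^\pm)=\mp1$ and $-1<T(-1)<0<T(1)<1$. Moreover $T'(x)\asymp|x|^{\alpha-1}$, the function $1/T'$ is H\"older on each branch, $(T^k)'\ge c\varrho^{-k}$, and every open interval has an iterate containing $(0,1)$.
\item Over $\Lambda$ there is a continuous invariant dominated splitting $E^s\oplus\Ecu$, with $E^s$ one-dimensional and uniformly contracted and with $X\in\Ecu$. The vertical segments, or \emph{fibres}, are the traces on $\Sigma$ of the weak stable manifolds.
\end{enumerate}
\end{definition}

By Tucker's theorem~\cite{Tuc}, in the form used in~\cite{AMV,AM}, this class contains a $C^\infty$ neighbourhood of the classical Lorenz equations. We need three standard facts.

First, the passage through the cube is $(\xi_1,\xi_2)\mapsto(\xi_2|\xi_1|^\beta,|\xi_1|^\alpha)$. Hence $\det DF\asymp|x|^{\alpha+\beta-1}$, so that $\partial_yg\asymp|x|^\beta$, and
\begin{equation}\label{eq:cusp}
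F(x,y)=c_\pm+|x|^\alpha\bigl(e_\pm+o(1)\bigr)\qquad\text{as }x\to0^\pm,
\end{equation}
uniformly in $y$. Here $e_\pm$ spans $\Ecu\cap T\Sigma$ at $c_\pm$. It does not depend on $y$, because the first coordinate of $F$ does not.

Second, by domination, the $F^k$-images of horizontal segments have uniformly bounded slope, and their tangents approach $\Ecu$ uniformly as the elapsed flow time tends to infinity. These estimates are uniform over $C^1$-close vector fields, and $\Ecu$ varies continuously with the vector field~\cite{AP}.

Third, by Keller's theorem~\cite{Kel}, $T$ has a unique invariant probability density $h$, which is bounded, and its transfer operator $\cL$ satisfies
\begin{equation}\label{eq:keller}
\Bigl\|\cL^k\chi-h\int\chi\Bigr\|_\infty+\Bigl\|\cL^k(\chi h)-h\int\chi h\Bigr\|_\infty\le C\varrho^k\|\chi\|_{BV}.
\end{equation}
The measure $h\,dx$ lifts to a unique $F$-invariant probability $\nu$ on $K=\Lambda\cap\Sigma$, which is ergodic. The return time has finite mean $\bar r$, and the normalized suspension of $\nu$ is the SRB measure $\mu$ of the flow.

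\subsection{Maxima and spectral measure}
For an observable $(\psi_1,\dots,\psi_d)\colon\R^3\to\R^d$ and an initial point $p$ with law $\mu$, set
\[
M_{t,i}(p)=\max_{0\le s\le t}\psi_i(\phi_sp).
\]
For integer $t$ these are the partial maxima of a stationary sequence generated by $\phi_1$, as in~\cite{AFFT,Cor}. We look for thresholds $u_{t,i}(\tau_i)$ such that
\begin{equation}\label{eq:evl}
\lim_{t\to\infty}\mu\bigl(M_{t,i}\le u_{t,i}(\tau_i)\text{ for all }i\bigr)=e^{-\Gamma(\tau)},\qquad\tau\in(0,\infty)^d,
\end{equation}
with margins $e^{-\tau_i}$. Thus the extremal indices are absorbed in the thresholds, and $\Gamma$ is the stable tail dependence function. Following~\cite{Cor}, the spectral measure is the measure $H$ on $\{\omega\in[1,\infty]^d:\min_i\omega_i=1\}$ for which
\[
\Gamma(\tau)=\int\max_i\frac{\tau_i}{\omega_i}\,H(d\omega).
\]
For a non-empty $B\subset\{1,\dots,d\}$, let $\omega(B)$ be the point with coordinates $1$ on $B$ and $\infty$ elsewhere.

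\begin{definition}\label{def:types}
Let $\psi\in C^1(\R^3)$ attain its maximum $\psi^*$ over $\Lambda$ at a single point $\zeta$.
\begin{enumerate}[(i)]
\item $\psi$ is of \emph{cusp type} if $\zeta\in W_+\cup W_-$ and $d\psi(\zeta)$ does not vanish on $\Ecu(\zeta)$.
\item $\psi$ is of \emph{boundary type} if $\zeta\in W^u(\cO)\setminus\cO$ for a periodic orbit $\cO\subset\Lambda$, and $d\psi(\zeta)\ne0$.
\end{enumerate}
It is \emph{non-degenerate} if, in addition, it is $C^2$ and its restriction to the curve $W_\pm$, respectively to the surface $W^u(\cO)$, has negative definite Hessian at $\zeta$.
\end{definition}

In the following statements $\Lambda$ is a geometric Lorenz attractor.

\begin{theorem}\label{thm:law}
Suppose that every $\psi_i$ is of cusp or boundary type, and that the maximal points of those of boundary type lie on distinct orbits. Let $B_\pm$ be the set of indices of cusp type with maximal point on $W_\pm$, and let $B_0$ be the set of remaining indices. Then there are thresholds for which~\eqref{eq:evl} holds with
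\[
\Gamma(\tau)=\max_{i\in B_+}\tau_i+\max_{i\in B_-}\tau_i+\sum_{i\in B_0}\tau_i,
\qquad
H=\delta_{\omega(B_+)}+\delta_{\omega(B_-)}+\sum_{i\in B_0}\delta_{\omega(\{i\})}.
\]
Terms that correspond to empty sets are omitted.
\end{theorem}

\begin{theorem}\label{thm:margins}
Let $M_t$ be the maximum of a scalar observable $\psi$.
\begin{enumerate}[(a)]
\item If $\psi$ is of cusp type, there is $c_\psi>0$ such that for all $z>0$
\[
\lim_{t\to\infty}\mu\bigl(t^{\alpha}(M_t-\psi^*)\le-z\bigr)=\exp\bigl(-c_\psi z^{1/\alpha}\bigr).
\]
\item If $\psi$ is of non-degenerate boundary type, there are no $a_t>0$ and $b_t\in\R$ for which $a_t(M_t-b_t)$ converges in law to a non-degenerate limit.
\end{enumerate}
\end{theorem}

To show that these hypotheses are typical we use one more condition.

\medskip
\noindent\textbf{Condition $\mathcal N$.} The $T$-orbit of $1$ contains two consecutive negative points, and the $T$-orbit of $-1$ contains two consecutive positive points. (An orbit ends if it reaches $0$.)
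\medskip

Since $T(-1)<0<T(1)$, this says that each separatrix at some time turns twice in a row around each wing. It is an open condition on two finite pieces of orbit, and it holds whenever both separatrices are dense in $\Lambda$.

\begin{theorem}\label{thm:typical}
Assume condition $\mathcal N$, and let $\psi_1,\dots,\psi_d\in C^2(\R^3)$ be arbitrary. For Lebesgue almost every $(a_1,\dots,a_d)\in(\R^3)^d$, the functions $p\mapsto\psi_i(p)+a_i\cdot p$ satisfy the hypotheses of Theorem~\ref{thm:law} and are non-degenerate. In particular this holds for almost every linear observable.
\end{theorem}

\begin{theorem}\label{thm:robust}
Every point of $W_+\cup W_-$ is the maximal point of a $C^\infty$ observable of non-degenerate cusp type. Let $\psi$ be of non-degenerate cusp type. Let $X'$ be sufficiently $C^1$-close to $X$, and suppose that the continuation $\Lambda'$ of $\Lambda$ is a geometric Lorenz attractor. Then every $\psi'$ sufficiently $C^2$-close to $\psi$ is of non-degenerate cusp type for $\Lambda'$, with maximal point on the continuation of the same separatrix.
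\end{theorem}

Together with Theorem~\ref{thm:law}, this shows that complete dependence, $\Gamma(\tau)=\max_i\tau_i$, holds on a non-empty open set of pairs consisting of a geometric Lorenz flow and an observable.

\section{Geometry of the maximal points}\label{sec:geometry}

\subsection{Cylinders and fibre measures}
Let $I_+=(0,1)$ and $I_-=(-1,0)$. Every $x\in(-1,1)$ has a $T$-preimage in $I_+\cup I_-$, and it has two exactly when $x\in D=(T(-1),T(1))$. For a word $w\in\{+,-\}^k$, let $x_w$ be the point, if it exists, obtained from $x$ by taking successive preimages in $I_{w_1},\dots,I_{w_k}$. The \emph{cylinder}
\[
Q_w(x)=F^k\bigl(\{x_w\}\times[-1,1]\bigr)
\]
is a closed interval of length at most $C\varrho^k$ in the fibre over $x$, and it meets $K$. The two sets $F(\{\pm x>0\})\cup\{c_\pm\}$ are compact and disjoint. So cylinders of the same level are disjoint, and those of level one are at distance at least $c$.

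A point $q=(x_0,y_0)\in K$ that is not on a separatrix has a past $q_{-j}=F^{-j}q=(x_{-j},y_{-j})$, with $x_{-j}\in I_{w_j}$ for $j\ge1$. It is the intersection of the cylinders $Q_{w_1\dots w_k}(x_0)$. Such points are dense in $K$.

Write $\cL=\cL_++\cL_-$ according to the two branches. Since $1/T'$ tends to zero at $0$, both $\cL_\pm$ preserve the space of continuous functions that vanish at $\pm1$. By~\eqref{eq:keller}, $h$ belongs to this space. The set $\{h>0\}$ is open and forward invariant, so by (L3) it equals $(-1,1)$. The measure $\nu$ disintegrates as $\nu=\int\nu_x\,dx$ (compare~\cite{BM}), where $\nu_x$ is the measure of mass $h(x)$ on the fibre over $x$ given by
\begin{equation}\label{eq:fibre}
\nu_x(Q_w(x))=\frac{h(x_w)}{(T^k)'(x_w)},\qquad\text{so that}\qquad
\nu_x|_{Q_w(x)}=\frac{F^k_*\nu_{x_w}}{(T^k)'(x_w)}.
\end{equation}

\begin{lemma}\label{lem:fibre}
The measures $\nu_x$ have nowhere dense support in the fibre and depend weakly continuously on $x$. Moreover:
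\begin{enumerate}[(a)]
\item $\nu_x(Y)\le C|Y|^{c}$ for every interval $Y$ in the fibre;
\item $\sup_x\nu_x(F^jA)\le C\sup_x\nu_x(A)$ for every Borel set $A$ and every $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $k$ the support is covered by finitely many disjoint closed intervals of length at most $C\varrho^k$, so it is nowhere dense. These intervals move continuously with $x$. Their masses, extended by zero, are the continuous functions $\cL_{w_1}\cdots\cL_{w_k}h$. This gives weak continuity.

For (a) we may assume $\nu_x(Y)>0$. Let $k\ge0$ be the largest level at which $Y$ meets only one cylinder $Q_w(x)$. It is finite, since cylinder masses tend to zero. Put $\Delta=(T^k)'(x_w)$ and $\Pi=\prod_{i<k}|T^ix_w|$. Then $\nu_x(Y)\le C/\Delta$. As $Y$ meets both subcylinders of $Q_w(x)$, we have $|Y|\ge c^{k+1}\Pi^\beta$. By (L3), $\Delta\ge c\varrho^{-k}$ and $\Delta\ge c^k\Pi^{\alpha-1}$. Hence $c^k$ and $\Pi$ are both at least $c\Delta^{-C}$, and so is $|Y|$.

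For (b), formula~\eqref{eq:fibre} gives $\nu_x(F^jA)\le\cL^j1(x)\,\sup_{x'}\nu_{x'}(A)$. The functions $\cL^j1$ are lower semicontinuous, and by~\eqref{eq:keller} they are uniformly bounded.
\end{proof}

\subsection{Where a smooth function can be maximal}
The first lemma says that the attractor has an edge in the centre-unstable direction only along the separatrices.

\begin{lemma}\label{lem:lateral}
Let $\psi\in C^1$ attain its maximum over $\Lambda$ at $\zeta\notin W_+\cup W_-\cup\{0\}$. Then $d\psi(\zeta)$ vanishes on $\Ecu(\zeta)$.
\end{lemma}

\begin{proof}
Write $\zeta=\phi_s(q)$, where $q=(x_0,y_0)\in K$ has past coded by $(w_j)$. Clearly $d\psi(\zeta)X=0$. It therefore suffices to show that points of $K$ approach $q$ along both directions of the line $\Ecu(q)\cap T\Sigma$. We treat the direction of increasing $x$.

Let $z_j>x_0$ be the right endpoint of the interval on which $x\mapsto x_{w_1\dots w_j}$ is defined. The sequence $z_j$ decreases to some $z\ge x_0$. Let $\sigma_j$ be the curve over $[x_0,z_j)$ that is the $F^j$-image of a horizontal segment starting at $q_{-j}$. It starts at $q$, and for large $j$ its tangents near $q$ are close to $\Ecu(q)$. If $z>x_0$, the curves $\sigma_j$ converge over $[x_0,z)$ to a curve in $K$, and we are done.

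If $z=x_0$, then $z_j<z_{j-1}$ for infinitely many $j$. For such $j$ the horizontal segment ends at $x=0$ or at $x=1$. In the second case, if $j$ is large, then $x_{-j}>T(1)$. This forces $w_{j+1}=-$, and the segment of level $j+1$ ends at $x=0$. So infinitely many of the segments end at $x=0$. By~\eqref{eq:cusp}, the corresponding curves $\sigma_j$ end on a separatrix, hence in $K$. Their endpoints approach $q$ in the required direction.
\end{proof}

If moreover $d\psi(\zeta)\ne0$, Lemma~\ref{lem:lateral} gives
\begin{equation}\label{eq:vertical}
\partial_y(\psi\circ\phi_s)(q)\ne0 .
\end{equation}
Then $q$ is \emph{accessible}, by which we mean that it is isolated on one side among the points of $K$ in its fibre.

\begin{lemma}\label{lem:past}
Assume condition $\mathcal N$. If $q\in K$ is accessible and not on a separatrix, then its past converges to a periodic orbit of $F$.
\end{lemma}

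\begin{proof}
Over $D$ the two cylinders of level one lie in a fixed order, and $F$ preserves the order in fibres. Suppose that the $+$ cylinder lies on the side on which $q$ is isolated; the other case is symmetric. If $x_{-j}\in D$ and $w_{j+1}=-$, then $Q_{w_1\dots w_j+}(x_0)$ contains a point of $K$ on that side of $q$, within distance $C\varrho^j$. This is impossible for large $j$. So the past eventually avoids the interval
\[
A=I_-\cap T^{-1}D=(-1,a),\qquad\text{where }T(a)=T(1).
\]

By condition $\mathcal N$ there is $m\ge1$ with $T^m(1)\in A$. Let $E=\{T(1),\dots,T^m(1)\}$. The past eventually avoids $E$ as well, since every point of $E$ enters $A$ within $m$ steps. For $x\in(-1,1)\setminus E$ let $G(x)$ be the unique preimage of $x$ in $(a,1)$. Then $x_{-j-1}=G(x_{-j})$ for large $j$. If $G(x)=T^i(1)\in E$, then $i<m$ and so $x\in E$, a contradiction. Hence $G$ maps each of the finitely many components of $(-1,1)\setminus E$ into a component, by a single inverse branch.

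It follows that $(w_j)$ is eventually periodic. Since inverse branches contract, $(x_{-j})$ converges to a cycle in $[a,1]$, where $T(0)$ is read as a one-sided limit. If this cycle contained $0$, it would contain $1$ and then $T^m(1)\in A$, which is false. So it is a periodic orbit of $T$ that avoids $0$. By contraction of the fibres, $(q_{-j})$ converges to the periodic orbit of $F$ above it.
\end{proof}

\begin{lemma}\label{lem:top}
Let $q\in K$ be non-periodic and isolated from above in its fibre, and suppose that its past converges to a periodic orbit. After replacing $q$ by a point far enough in its past, there is an open interval $J\ni x_0$ with the following properties.
\begin{enumerate}[(a)]
\item For $x\in J$, all the points $x_{-k}(x)=x_{w_1\dots w_k}$, $k\ge0$, exist and lie in a fixed compact subset of $I_+\cup I_-$.
\item The cylinders $Q_k(x)=Q_{w_1\dots w_k}(x)$ shrink to a point $(x,\gamma(x))$, which is the highest point of $K$ in its fibre.
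\end{enumerate}
\end{lemma}

\begin{proof}
For large $k$ the cylinder $Q_k(x_0)$ contains no point of $K$ above $q$. So, going far enough into the past, we may assume that $q$ is the highest point of $K$ in its fibre. We may also assume that $x_0$ is not on the limiting $T$-cycle, since otherwise $q$ would be periodic. Finally we may assume that all $x_{-k}$ lie very close to that cycle.

Take $J$ short and disjoint from the cycle. Then (a) follows from the contraction of inverse branches. The intervals $x_{-k}(J)$ are close to the cycle and disjoint from it, so they contain neither $T(1)$ nor $T(-1)$. Consequently, if $Q_k(x)$ has a second subcylinder for one $x\in J$, it has one for all $x\in J$, always on the same side of $Q_{k+1}(x)$. At $x_0$ that side is the lower one. This proves (b).
\end{proof}

\section{Convergence of the multivariate maximum}\label{sec:convergence}

\subsection{Exceedance sets on the cross-section}
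Let $\psi$ be of cusp or boundary type, and write $\zeta=\phi_s(q)$ with $q\in K$ and $s\in\R$. For cusp type take $q=c_\pm$. For boundary type, \eqref{eq:vertical} holds; reversing $y$ if necessary we take the derivative to be positive, and we choose $q$ as in Lemma~\ref{lem:top}. For a small $\delta>0$ and a small neighbourhood $N$ of $q$, define
\[
\Psi(p)=\max_{|t-s|\le\delta}\psi(\phi_tp),\qquad
U(\eps)=\{p\in K\cap N:\Psi(p)>\psi^*-\eps\},\qquad R(\eps)=\nu(U(\eps))/\bar r .
\]
The function $\Psi$ is Lipschitz, and $U(\eps)$ shrinks to $q$ as $\eps\to0$. Since $\zeta$ is the only maximal point, for small $\eps$ an orbit in $\Lambda$ exceeds $\psi^*-\eps$ exactly when it crosses $U(\eps)$, up to a bounded delay. For the same reason, the times at which $\Psi(p)$ is attained tend to $s$ as $p\to q$. Hence
\begin{equation}\label{eq:Psi}
\Psi(p')-\Psi(p)=d(\psi\circ\phi_s)(q)\,(p'-p)+o(|p'-p|)\qquad\text{as }p,p'\to q .
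\end{equation}

Put $S_\pm(r)=F(\{0<\pm x<r\})$. Then $\nu(S_\pm(r))\sim h(0)r$ as $r\to0$, and $h(0)>0$.

\begin{lemma}\label{lem:cusp}
If $\psi$ is of cusp type with $\zeta\in W_\pm$, there is $b>0$ such that, for every $\eta>0$ and all small $\eps$,
\[
S_\pm\bigl((1-\eta)(\eps/b)^{1/\alpha}\bigr)\subset U(\eps)\subset S_\pm\bigl((1+\eta)(\eps/b)^{1/\alpha}\bigr)
\]
up to $\nu$-null sets. In particular $R(\eps)\sim c_\psi\eps^{1/\alpha}$, with $c_\psi=h(0)b^{-1/\alpha}/\bar r$.
\end{lemma}

\begin{proof}
A point of $K\setminus\{c_\pm\}$ near $c_\pm$ has the form $F(x,y)$ with $\pm x$ small and positive. By~\eqref{eq:cusp} and~\eqref{eq:Psi},
\[
\psi^*-\Psi(F(x,y))=(b+o(1))|x|^\alpha,\qquad b=-d(\psi\circ\phi_s)(c_\pm)\,e_\pm .
\]
We have $b\neq0$, because $d\psi(\zeta)$ vanishes on $X$ but not on $\Ecu$. Maximality gives $b>0$.
\end{proof}

Thus all observables of cusp type on one separatrix have asymptotically the same family of exceedance sets. This is the source of the dependence.

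\begin{lemma}\label{lem:boundary}
Let $\psi$ be of boundary type. For small $\eps$ the following hold.
\begin{enumerate}[(a)]
\item $\nu_x\bigl(U(\eps)\setminus U(\eps-\eta)\bigr)\le C\eta^c$ for all $x$ and all $0<\eta\le\eps$. In particular $R$ is continuous and $\nu_x(U(\eps))\le C\eps^c$.
\item $\nu(U(\eps))\ge c\eps^C$.
\item If the trace $U_x$ of $U(\eps)$ on the fibre over $x$ is not empty, then there is $k\ge c\log(1/\eps)$ with
$K\cap Q_{k+1}(x)\subset U_x\subset Q_k(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:vertical} and~\eqref{eq:Psi}, $\Psi$ increases along the fibres in $N$ with slope at least $c$. So (a) follows from Lemma~\ref{lem:fibre}(a).

By Lemma~\ref{lem:top}(a) and~\eqref{eq:fibre}, we have $\nu_x(Q_k(x))\ge c^{k+1}$ for $x\in J$. By the bound on slopes, $Q_k(x)$ lies within $C\varrho^k+C|x-x_0|$ of $q$. Hence $U(\eps)$ contains $K\cap Q_k(x)$ when $|x-x_0|\le c\eps$ and $k=\lceil C\log(1/\eps)\rceil$. This gives (b).

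By monotonicity and Lemma~\ref{lem:top}(b), $U_x$ consists of all points of $K$ in the fibre above some height, and it contains $(x,\gamma(x))$. Let $k+1$ be the least level with $K\cap Q_{k+1}(x)\subset U_x$. Comparing masses with (a) gives $k\ge c\log(1/\eps)$. Some point of $K\cap Q_k(x)$ is not in $U_x$, and the points of $K$ in the fibre that are outside $Q_k(x)$ lie below it. This proves (c).
\end{proof}

\subsection{The exponential law}

\begin{proposition}\label{prop:exp}
Fix finitely many observables of boundary type whose maximal points lie on distinct orbits. Let $V_n$ be the union of one set $U_i(\eps_{n,i})$ for each of them and of two sets $S_\pm(r_n^\pm)$ with $r_n^\pm\ge0$. If $n\nu(V_n)\to\kappa<\infty$, then
\[
\nu\bigl(F^jp\notin V_n\text{ for }0\le j<n\bigr)\to e^{-\kappa}.
\]
\end{proposition}

\begin{proof}
Write $V=V_n$. Each of its pieces has measure $O(1/n)$. Thus $r_n^\pm\le C/n$, and $\eps_{n,i}\le Cn^{-c}$ by Lemma~\ref{lem:boundary}(b). By~\eqref{eq:fibre} we have $\nu_x(S_\pm(r))\le Cr^{1-\alpha}$. Lemmas~\ref{lem:boundary}(a) and~\ref{lem:fibre}(b) now give
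\begin{equation}\label{eq:thin}
\nu_x(F^jV)\le Cn^{-c}\qquad\text{for all }x\text{ and all }j\ge0 .
\end{equation}

\emph{Step 1: short returns.} We claim that
\begin{equation}\label{eq:short}
\nu(V\cap F^{-j}V)=\nu(V\cap F^jV)\le Cn^{-1-c}\qquad\text{for all }j\ge1 .
\end{equation}
The equality holds because $F$ is injective and preserves $\nu$. For the piece $S_+(r)$, with $r=r_n^+$, the estimate~\eqref{eq:thin} gives
\[
\nu(S_+(r)\cap F^jV)=\int_0^r\nu_x(F^{j-1}V)\,dx\le Cn^{-1-c}.
\]
The piece $S_-(r_n^-)$ is treated in the same way.

Now let $U$ be a piece of boundary type, shrinking to $q$. The pieces of $V$ shrink to finitely many points. None of these is periodic, and none equals $q_{-j}$ with $j\ge1$. So they lie at a positive distance from $\{q_{-j}:j\ge1\}$. Fix $x$ with $U_x\ne\emptyset$, and let $k$ be given by Lemma~\ref{lem:boundary}(c). For $1\le j\le k-j_0$, the set $F^{-j}U_x$ lies within $C\varrho^{j_0}+C|x-x_0|$ of $q_{-j}$. If $j_0$ is a large constant and $n$ is large, it therefore misses $V$.

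For $j>k-j_0$ put $l=k-j_0$ and $x'=x_{-l}(x)$. Since $U_x\subset Q_l(x)$, formulas~\eqref{eq:fibre} and~\eqref{eq:thin} give
\[
\nu_x(U\cap F^jV)\le\frac{\nu_{x'}(F^{j-l}V)}{(T^l)'(x')}\le\frac{Cn^{-c}}{(T^l)'(x')}\le Cn^{-c}\,\nu_x(Q_{k+1}(x))\le Cn^{-c}\,\nu_x(U).
\]
The third inequality uses Lemma~\ref{lem:top}(a), which bounds $h$ from below and $T'$ from above along the past. Integration in $x$ proves~\eqref{eq:short}.

\emph{Step 2: mixing.} There is a function $\chi\colon\Sigma\to[0,1]$, with Lipschitz constant at most $n^C$, such that $\|\chi-1_V\|_{L^1(\nu)}\le n^{-5}$. For a piece of boundary type take a piecewise linear function of $\Psi$, cut off outside $N$, and use Lemma~\ref{lem:boundary}(a). Up to a null set $S_+(r)=\{x<T(r)\}$, so a piecewise linear function of $x$ serves for that piece, and likewise for $S_-(r)$.

Let $m=\lceil\log^2n\rceil$ and $\bar\chi(x)=\chi(F^m(x,0))$. Contraction of the fibres gives $\|1_V\circ F^m-\bar\chi\|_{L^1(\nu)}\le2n^{-5}$. The $F^m$-image of a horizontal line consists of at most $2^m$ curves of bounded length, so $\|\bar\chi\|_{BV}\le C2^mn^C$.

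Let $E_l$ be the event that $F^jp\notin V$ for $0\le j<l$. Write the indicators of $E_l$ and of $V\cap F^{-m^2}E_l$ as products, compose with $F^m$, and replace each $1_V\circ F^{m+j}$ by $\bar\chi\circ T^j$. For $l\le n$ the error in $L^1(\nu)$ is $O(n^{-4})$. Applying~\eqref{eq:keller} with $k=m^2$, we obtain
\begin{equation}\label{eq:mix}
\bigl|\nu(V\cap F^{-m^2}E_l)-\nu(V)\nu(E_l)\bigr|\le Cn^{-4},\qquad 0\le l\le n .
\end{equation}

\emph{Step 3: conclusion.} We use the recursion of~\cite{HSV}. By invariance, $\nu(E_l)-\nu(E_{l+1})=\nu(V\cap F^{-1}E_l)$. By~\eqref{eq:short}, dropping the conditions at times $1,\dots,m^2-1$ changes the right-hand side by $O(m^2n^{-1-c})$. Shortening $E_l$ by at most $m^2$ steps changes its measure by $O(m^2/n)$. So~\eqref{eq:mix} gives
\[
\nu(E_{l+1})=(1-\nu(V))\,\nu(E_l)+o(1/n),
\]
uniformly in $l<n$. Hence $\nu(E_n)=(1-\nu(V))^n+o(1)\to e^{-\kappa}$.
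\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
By Lemmas~\ref{lem:cusp} and~\ref{lem:boundary} we can choose $\eps_{t,i}\to0$ with $tR_i(\eps_{t,i})\to\tau_i$. Set $u_{t,i}(\tau_i)=\psi_i^*-\eps_{t,i}$ and $n=\lfloor t/\bar r\rfloor$. Up to a set of $\mu$-measure $o(1)$, which accounts for the bounded delay at both ends, the event in~\eqref{eq:evl} says that the orbit does not cross $\bigcup_iU_i(\eps_{t,i})$ during $[0,t]$.

By Lemma~\ref{lem:cusp}, the union over $i\in B_\pm$ differs by a set of measure $o(1/n)$ from a set $S_\pm(r^\pm)$ with $n\nu(S_\pm(r^\pm))\to\max_{i\in B_\pm}\tau_i$. These two sets and the sets $U_i(\eps_{t,i})$, $i\in B_0$, shrink to distinct points. So their union $V$ satisfies $n\nu(V)\to\Gamma(\tau)$, and Proposition~\ref{prop:exp} gives $\nu(E_n)\to e^{-\Gamma(\tau)}$.

It remains to pass to the flow. Under $\mu$ the first crossing of $\Sigma$ has a density $f$ with respect to $\nu$. We have $\nu(E_n\triangle F^{-1}E_n)\le2\nu(V)\to0$. The mean ergodic theorem therefore gives $\int_{E_n}f\,d\nu-\nu(E_n)\to0$; this is Eagleson's argument, see~\cite{Zwe}. The number of crossings during $[0,t]$ is $n(1+o(1))$ almost surely, and a given block of $\eta n$ crossings contains a visit to $V$ with $\nu$-probability $O(\eta)$. Letting $\eta\to0$ gives~\eqref{eq:evl}. The formula for $H$ is read off from that for $\Gamma$.
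\end{proof}

\begin{remark}
A symmetry of the flow can force an observable to have one maximal point on each separatrix. If $d\psi_i$ does not vanish on $\Ecu$ at either point, Lemma~\ref{lem:cusp} applies at both, and the two sides carry limiting fractions $\pi_i^\pm$ of the rate $R_i$. For such observables the same proof gives $\Gamma(\tau)=\max_i\pi_i^+\tau_i+\max_i\pi_i^-\tau_i$.
\end{remark}

\section{Marginal limit laws}\label{sec:margins}

The proof of Theorem~\ref{thm:law} for $d=1$, together with monotonicity in the threshold, shows that for every family $\eps_t\ge0$ tending to zero
\begin{equation}\label{eq:marginal}
\mu(M_t\le\psi^*-\eps_t)-e^{-tR(\eps_t)}\to0 .
\end{equation}
Part (a) of Theorem~\ref{thm:margins} follows from this and Lemma~\ref{lem:cusp}. For part (b) we show that the gaps of the attractor remain visible in $R$ at arbitrarily small scales.

\begin{lemma}\label{lem:abel}
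Let $\psi$ be of non-degenerate boundary type. There are sequences $\ell_k\to0$ and $\theta_k>0$, a number $z_0>0$, and a finite non-atomic measure $\mathfrak m$ on $[0,\infty)$, whose support is nowhere dense and contains $0$, such that
\[
\theta_k\,R(z\ell_k)\to\Phi(z)=\int(z-v)_+^{1/2}\,\mathfrak m(dv),\qquad0<z<z_0 .
\]
\end{lemma}

\begin{proof}
The graph of $\gamma$ is the trace on $\Sigma$ of a piece of the smooth surface $W^u(\cO)$. By non-degeneracy and~\eqref{eq:Psi}, there are $a,b>0$ with
\begin{equation}\label{eq:cap}
\psi^*-\Psi(x,y)=(a+o(1))(x-x_0)^2+(b+o(1))(\gamma(x)-y)
\end{equation}
as $(x,y)\to q$. On $K$ both terms are non-negative.

Let $k\to\infty$ along multiples of the period of the limiting $F$-orbit, so that $q_{-k}$ converges to a periodic point $(x_*,y_*)$. Let $\ell_k$ be the length of $Q_k(x_0)$, and let $\Delta_k=(T^k)'(x_{-k})$. For $x\in J$ define $L_{k,x}$ by
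\[
F^k(x_{-k}(x),y)=\bigl(x,\gamma(x)-\ell_kL_{k,x}(y)\bigr),\qquad y\in[-1,1].
\]
The orbits involved stay away from $\{x=0\}$, so $\log T'$ and $\log\partial_yg$ are H\"older along them. Two such orbits that start in the same fibre are $C\varrho^i$-close after $i$ steps. Those that start at $(x_{-k}(x),y)$ and $(x_{-k}(x_0),y)$ are $C\varrho^{k-i}|x-x_0|$-close after $i$ steps. Summing over $i$, we find that the maps $L_{k,x}$ are uniformly bi-Lipschitz, and that
\[
\frac{L_{k,x}'(y)}{L_{k,x_0}'(y)}\to1,\qquad\frac{(T^k)'(x_{-k}(x))}{\Delta_k}\to1\qquad\text{as }x\to x_0,
\]
uniformly in $k$ and $y$. The zero of $L_{k,x}$ tends to $y_*$. After passing to a subsequence, $L_{k,x}$ therefore converges uniformly, as $k\to\infty$ and $x\to x_0$, to a bi-Lipschitz map $L$ with $L(y_*)=0$.

Let $\mathfrak m$ be the image of $\nu_{x_*}$ under $bL$. By Lemma~\ref{lem:fibre}, it is non-atomic and has nowhere dense support. It is the weak limit of the images of $\nu_{x_{-k}(x)}$ under $bL_{k,x}$, so it is carried by $[0,\infty)$. Its support contains $0$, because the cylinders around the periodic point have positive mass.

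The points of $K$ in the fibre over $x$ that are outside $Q_k(x)$ are separated from $Q_k(x)$ by a gap of length at least $c\ell_k$. So, for a small $z_0$ and $z<z_0$, the trace of $U(z\ell_k)$ on this fibre lies in $Q_k(x)$. Substitute $x=x_0+\sigma\ell_k^{1/2}$. By~\eqref{eq:cap} only bounded $\sigma$ contribute. By~\eqref{eq:fibre} and dominated convergence,
\[
\frac{\Delta_k}{\ell_k^{1/2}}\,\nu(U(z\ell_k))\to\int_\R\mathfrak m\{v:a\sigma^2+v<z\}\,d\sigma=\frac{2}{\sqrt a}\,\Phi(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margins}(b)]
Suppose that there is a non-degenerate limit. By~\eqref{eq:marginal}, a distribution function equal to $1-R(\psi^*-u)$ near its finite endpoint $\psi^*$ then lies in the Weibull or the Gumbel domain of attraction. By the classical description of these domains~\cite[Chapter~1]{Res}, the ratio $R(z\eps)/R(\eps)$ converges as $\eps\to0$, for $0<z<1$. The limit is $z^\kappa$ with $\kappa>0$ in the first case, and $0$ in the second.

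The function $\Phi$ of Lemma~\ref{lem:abel} is positive, which excludes the second case. So $\Phi(z)=cz^\kappa$ on $(0,z_0)$. Convolving with $z^{-1/2}$ gives
\[
\int(z-v)_+\,\mathfrak m(dv)=c'z^{\kappa+1/2},\qquad0<z<z_0,
\]
with $c'>0$. The left-hand side is affine on every gap of the support of $\mathfrak m$, so $\kappa=1/2$. Then $\mathfrak m([0,z])=c'$ for all small $z>0$, and $\mathfrak m$ has an atom at $0$. This is a contradiction.
\end{proof}

\section{Observables covered by the theory}\label{sec:observables}

\subsection{Typical observables}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Fix $\psi\in C^2$ and write $\psi^a(p)=\psi(p)+a\cdot p$. The function $P(a)=\max_\Lambda\psi^a$ is convex and Lipschitz. By Alexandrov's theorem~\cite{EG}, for almost every $a$ there is $C$ such that
\[
P(a+v)\le P(a)+v\cdot\zeta+C|v|^2\quad\text{for all }v\in\R^3,\qquad\text{where }\zeta=\nabla P(a).
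\]
For $p\in\Lambda$ the left-hand side is at least $\psi^a(p)+v\cdot p$. Taking $v=(p-\zeta)/(2C)$ gives
\begin{equation}\label{eq:growth}
\psi^a(p)\le P(a)-\frac{|p-\zeta|^2}{4C},\qquad p\in\Lambda .
\end{equation}
So $\zeta=\zeta(a)$ is the only maximal point.

We discard three more null sets of parameters. First, $\Lambda$ has zero volume, because the divergence is negative. Hence $\nabla\psi(\Lambda)$ is null, and $d\psi^a(\zeta)\ne0$ for almost every $a$. Second, $\zeta=0$ forces $d\psi^a(0)$ to vanish on the unstable eigenvector, which confines $a$ to a plane. Third, let $O=\{\phi_tp\}$ be any orbit in $\Lambda\setminus\{0\}$, and let $n(t)$ be a unit normal to $\Ecu$ along it, which is smooth in $t$ by invariance. The parameters $a$ for which $d\psi^a$ vanishes on $\Ecu$ at some point of $O$ form the image of the $C^1$ map
\[
\R^2\to\R^3,\qquad(t,r)\mapsto r\,n(t)-\nabla\psi(\phi_tp).
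\]
This is a null set $Z(O)$. We discard $Z(O)$ for the two separatrices and for the countably many periodic orbits.

For the remaining $a$, if $\zeta$ is on a separatrix then $\psi^a$ is of cusp type. Otherwise Lemma~\ref{lem:lateral} shows that $a\in Z(O)$, where $O$ is the orbit of $\zeta$. So $\zeta$ is not periodic. By~\eqref{eq:vertical} and Lemma~\ref{lem:past} it lies on the unstable manifold of a periodic orbit, and $\psi^a$ is of boundary type. Unstable manifolds are contained in $\Lambda$, so~\eqref{eq:growth} gives non-degeneracy in both cases.

Finally let $i\ne j$, and fix $a_i$ and the orbit $O$ of the corresponding maximal point. If the $j$-th component is of boundary type and is maximised on $O$, then $a_j$ lies in the null set $Z(O)$ associated with $\psi_j$. Fubini's theorem completes the proof.
\end{proof}

\begin{remark}
Under condition $\mathcal N$, boundary type does occur for a set of parameters of positive measure. There are uncountably many fibres, so the highest point of $K$ in some fibre is neither periodic nor on a separatrix. By Lemmas~\ref{lem:past} and~\ref{lem:top}, there is a point $q$ near which $\Lambda$ lies on one side of a smooth piece of some $W^u(\cO)$. Put $\psi(p)=-|p-p_0|^2$, with $p_0$ close to $q$ on the outward normal. Every function $C^1$-close to $\psi$ has its maximal points near $q$, and increases there along the fibres. It is therefore maximised on that piece of surface.
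\end{remark}

\subsection{Robust dependence}

\begin{lemma}\label{lem:cone}
Let $\zeta\in W_\pm$. There is a unit vector $e\in\Ecu(\zeta)$, orthogonal to $X(\zeta)$, with the following property. Let $\eta>0$. If $X'$ is as in Theorem~\ref{thm:robust} and close enough to $X$, then every $p\in\Lambda'$ close enough to $\zeta$ can be written as
\[
p=p_0+re',\qquad0\le r\le\eta,\quad|e'-e|\le\eta,
\]
where $p_0$ lies on the continuation $W'$ of a short arc of $W_\pm$ around $\zeta$.
\end{lemma}

\begin{proof}
The local stable manifold of the equilibrium of $X'$ cuts $\{\xi_3=1\}$ in a curve $\ell'$ that is $C^1$-close to $\{x=0\}$. Consider the horizontal segments of a small length $\delta$ that start on $\ell'$, on the side that leads to $W_\pm$. The flow carries each of them to a short curve issuing from $W'$, in any plane orthogonal to $X(\zeta)$ near $\zeta$. The flight times tend to infinity as $\delta\to0$. By domination, if $\delta$ is small and $X'$ is close to $X$, the unit tangents of these curves are within $\eta$ of one of the two unit vectors of $\Ecu(\zeta)\cap X(\zeta)^\perp$.

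By connectedness it is the same vector along all the curves. At the far ends of the segments the flight time is bounded, so it is also the same for $X'$ as for $X$. Call it $e$.

Let $p\in\Lambda'\setminus W'$ be close to $\zeta$. Its backward orbit follows the separatrix and passes close to the equilibrium. Since $\Lambda'$ lies in a small neighbourhood of $\Lambda$, this orbit then crosses $\{\xi_3=1\}$ near $\Sigma$ and within $\delta$ of $\ell'$. So $p$ lies on one of the curves, and we take $p_0$ to be its initial point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Given $\zeta\in W_\pm$, consider the function
\[
p\mapsto-e\cdot(p-\zeta)-C\bigl(X(\zeta)\cdot(p-\zeta)\bigr)^2 .
\]
For large $C$ its restriction to the separatrix has a non-degenerate local maximum at $\zeta$. Its derivative at $\zeta$ in the direction $e$ is $-1$. By Lemma~\ref{lem:cone} with $X'=X$, the point $\zeta$ is a strict local maximum on $\Lambda$. Subtracting a suitable non-negative smooth function that vanishes near $\zeta$ makes it the only global one.

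Now let $\psi$ be of non-degenerate cusp type with maximal point $\zeta$. Then $d\psi(\zeta)e\neq0$, and this number is negative because points of $\Lambda$ approach $\zeta$ from the direction $e$. The set $\Lambda'$ lies near $\Lambda$ and contains $W'$. So all maximal points of $\psi'$ on $\Lambda'$ are close to $\zeta$. Near $\zeta$ the function $\psi'$ decreases strictly in every direction $e'$ close to $e$. By Lemma~\ref{lem:cone}, its maximal points lie on $W'$.

The second derivative of $\psi'$ along the flow of $X'$ is negative near $\zeta$. So the maximal point is unique and non-degenerate. By continuity of $\Ecu$, the differential $d\psi'$ does not vanish on the centre-unstable plane of $X'$ at that point.
\end{proof}

\subsection{The classical Lorenz equations}
Consider
\[
\dot p_1=10(p_2-p_1),\qquad\dot p_2=28p_1-p_2-p_1p_3,\qquad\dot p_3=p_1p_2-\tfrac83p_3 .
\]
Here $\lambda_s=-8/3$, with eigenvector $(0,0,1)$. The unstable eigenvalue is $\lambda_u=(\sqrt{1201}-11)/2$, with eigenvector $(1,\rho,0)$, where $\rho=(\sqrt{1201}+9)/20$.

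\begin{corollary}
There is $\delta>0$ with the following property. Let $\psi_i(p)=a_ip_1+b_ip_2-p_3$, where $|a_i|,|b_i|<\delta$ and $a_i+\rho b_i\ne0$. Then each $\psi_i$ is of non-degenerate cusp type, and its maxima have a Weibull limit of index
\[
1/\alpha=3(\sqrt{1201}-11)/16\approx4.435 .
\]
The joint law~\eqref{eq:evl} holds with
\[
\Gamma(\tau)=\max\{\tau_i:a_i+\rho b_i>0\}+\max\{\tau_i:a_i+\rho b_i<0\},\qquad\max\emptyset=0 .
\]
The same $\Gamma$ is obtained after any sufficiently small $C^\infty$ perturbation of the equations and $C^2$ perturbation of the observables.
\end{corollary}

\begin{proof}
The function $v=p_3-p_1^2/20$ satisfies $\dot v=-\frac83v+\frac{13}{15}p_1^2$. On a bounded complete orbit, therefore,
\[
v(0)=\frac{13}{15}\int_{-\infty}^0e^{8s/3}p_1(s)^2\,ds .
\]
Thus $p_3\ge0$ on $\Lambda$. Equality forces $p_1$ to vanish throughout the past, and then the orbit is the equilibrium. So $p_3>0$ on $\Lambda\setminus\{0\}$. For small $\delta$ the maximal points of $\psi_i$ are therefore as close to $0$ as we like.

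Orbits of $\Lambda$ enter the cube of (L1) only through $\Sigma$. Hence, inside the cube,
\[
\Lambda\subset\{\xi_3\ge0,\ |\xi_2|\le\xi_3^{\beta/\alpha}\}.
\]
Since $p_3\ge0$ on $\Lambda$, the vector $\partial/\partial\xi_3$ at $0$ is a positive multiple of $(0,0,1)$. As $\beta>\alpha$, it follows that $\psi_i(\xi)<\psi_i(\xi_1,0,0)$ at the points of $\Lambda$ with $\xi_3>0$ in a neighbourhood of $0$ that does not depend on small $a_i,b_i$. So $\psi_i$ is maximised on the local unstable manifold of $0$.

On that curve $p_2=\rho p_1+O(p_1^2)$ and $p_3=\kappa p_1^2+O(p_1^3)$, where $\kappa=\rho/(2\lambda_u+8/3)>0$. For small $\delta$, the restriction of $\psi_i$ to it has negative second derivative in $p_1$ near $0$, and its first derivative at $0$ is $a_i+\rho b_i$. It thus has a unique, non-degenerate maximum, at which $p_1$ has the sign of $a_i+\rho b_i$. At this point $\Ecu$ is close to $\Ecu(0)$, which contains $(0,0,1)$, so $d\psi_i$ does not vanish on it. Theorems~\ref{thm:law}, \ref{thm:margins} and~\ref{thm:robust} now apply.
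\end{proof}

\end{document}
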